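\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vep}{\varepsilon}

\title{\bf A Short Convergence Proof for Bregman Proximal Algorithms
in Constrained Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
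Learning tasks with risk constraints can be solved by calling an unconstrained
solver repeatedly and adjusting a multiplier between calls. The accelerated
Bregman primal-dual proximal point method (ABPP) of Lin and Deng works this way,
and their main theorem bounds its primal-dual gap when the calls are inexact.
In this paper, we prove that bound by adding two inequalities. After the
multiplier is shifted by the latest change in the constraints, a sum of two
squared distances telescopes. No cross terms, Young's inequalities or exact
subproblem solutions are needed. The printed theorem requires three
corrections. We show by examples that each is necessary and that our error term
cannot be reduced. For nonconvex constraints, a second short argument gives the
$\Oc(\vep^{-3})$ complexity of reaching a Fritz John point, without a
constraint qualification.
\end{abstract}

\section{Introduction}
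A classifier must often do more than minimize its average loss. Neyman-Pearson
classification caps the loss on selected classes, and fair classification
limits the difference in loss between groups. \citet{LD} proposed two methods
that impose such constraints on gradient boosting machines: ABPP for convex
problems, and the constrained Bregman proximal regularized method (CBPR) for
nonconvex ones. The complexity of both rests on their Theorem~1, a gap bound
that allows nonlinear constraints, varying steps and inexact subproblems. Our
aim is a simpler proof that keeps all three features.

\textbf{Extrapolated primal-dual methods.} ABPP descends from the method of
\citet{CP} and its extension to nonlinear couplings by \citet{HA}, who also
point out the variant with exact proximal steps. \citet{RC} treat inexact steps
for bilinear couplings, building on \citet{SLB}. The usual analysis, which Lin
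and Deng follow, splits the extrapolation into two telescoping inner products
and a remainder. Young's inequality passes the remainder to the previous
iteration, and a second application removes the last inner product. The closest
alternative for nonlinear constraints is the virtual queue analysis of
\citet{YN}, whose algorithm is ABPP with constant steps and exact subproblems.
It carries an extra squared constraint term, and it bounds the objective and
the violation separately through several queue lemmas.

\textbf{Predictor-corrector methods.} The change of variable that we use is
classical. \citet{CT} keep a predicted and a corrected multiplier for linear
constraints, and \citet{Be} relates their method to the extrapolated one. The
correction also appears in the splitting of \citet{Ts}. \citet{BSCB} use it to
analyze methods that extrapolate both variables at once. Our observation is
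that correcting the multiplier alone proves the whole ABPP bound, because the
correction is paid for by the proximal term of the same iteration.

\textbf{Contributions.} We obtain the following results.

1. We prove the ABPP gap bound from the projection inequality and one use of
the definition of strong convexity. One condition on the initial steps replaces
six conditions on the parameter sequences. The proof, consisting of
Lemma~\ref{lem:seg} and Appendix~\ref{app:main}, uses no other result.

2. We prove the CBPR guarantee from one decrease inequality for the optimal
values of the subproblems. It also bounds the sum of their multipliers, which
governs the total work and is not estimated by \citet{LD}.

3. Neither theorem is true exactly as printed. We list the corrections in
Remarks~\ref{rem:one} and~\ref{rem:two} and give counterexamples in
Appendix~\ref{app:ex}. All the claimed orders of convergence are preserved.

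\section{Background and preliminaries}
Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $[\cdot]_+$ is the
projection onto $\R^m_+$. We fix a closed convex set $\X\subseteq\R^d$ and a
matrix $\W$, and write $\D(\x,\x')=\frac12\|\W(\x-\x')\|^2$. Outside
Section~\ref{sec:cbpr} and its proofs, $\W$ may have a kernel.

\begin{defn}[Relative strong convexity]\label{def:sc}
For $\mu\ge0$, a function $f:\X\to\R$ is $\mu$-strongly convex relative to $\D$
if, for all $\x,\x'\in\X$ and $s\in[0,1]$,
\[
f(s\x+(1-s)\x')\le sf(\x)+(1-s)f(\x')-\mu s(1-s)\D(\x,\x').
\]
\end{defn}

\begin{defn}[Relative Lipschitz continuity]
A map $\g:\X\to\R^m$ is $L_g$-Lipschitz relative to $\D$ if
$\frac12\|\g(\x)-\g(\x')\|^2\le L_g^2\,\D(\x,\x')$ for all $\x,\x'\in\X$.
\end{defn}

Both notions are taken relative to $\D$ from now on. Moduli of strong convexity
add under sums, and $\D(\cdot,\x')$ has modulus $1$.

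\section{The Accelerated Bregman Primal-dual Proximal Point Method}
Let $f,g_1,\dots,g_m$ be convex and continuous on $\X$, and put
$\g=(g_1,\dots,g_m)$. The problem and its Lagrangian are
\begin{equation}\label{eq:prob}
\min_{\x\in\X}f(\x)\ \ \text{s.t.}\ \ \g(\x)\le0,
\qquad \Lag(\x,\y)=f(\x)+\langle\y,\g(\x)\rangle.
\end{equation}
Algorithm~\ref{alg:abpp} is the method of \citet{LD}, with arbitrary tolerances
$e_k\ge0$. Their $(\delta_{k+1},\nu_{k+1})$-approximate solutions correspond to
$e_k=\delta_{k+1}\D(\hat\x_{k+1},\x_k)+\nu_{k+1}$, where $\hat\x_{k+1}$
minimizes $\psi_k$.

\begin{algorithm}[htb]
\caption{ABPP}\label{alg:abpp}
\begin{algorithmic}[1]
\REQUIRE $\x_{-1}=\x_0\in\X$, $\y_0\in\R^m$, $\mu\ge0$, $\tau_0>0$,
$\sigma_{-1}=\sigma_0>0$, $\gamma_0=\sigma_0/\tau_0$
\FOR{$k=0,\dots,K-1$}
\STATE $\sigma_k=\gamma_k\tau_k$, \ $\theta_k=\sigma_{k-1}/\sigma_k$
\STATE $\y_{k+1}=\big[\y_k+\sigma_k\big((1+\theta_k)\g(\x_k)
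-\theta_k\g(\x_{k-1})\big)\big]_+$
\STATE Find $\x_{k+1}\in\X$ with $\psi_k(\x_{k+1})\le\inf_\X\psi_k+e_k$, where
$\psi_k=\Lag(\cdot,\y_{k+1})+\tau_k^{-1}\D(\cdot,\x_k)$
\STATE $\gamma_{k+1}=\gamma_k(1+\mu\tau_k)$, \
$\tau_{k+1}=\tau_k\sqrt{\gamma_k/\gamma_{k+1}}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Why shift the multiplier?}
Line~3 looks back to $\x_{k-1}$, and this is the source of the cross terms. Set
$\ub_k=\y_k+\sigma_{k-1}(\g(\x_k)-\g(\x_{k-1}))$. Then $\ub_0=\y_0$ and
\begin{equation}\label{eq:shift}
\y_{k+1}=[\ub_k+\sigma_k\g(\x_k)]_+,\qquad
\ub_{k+1}=\y_{k+1}+\sigma_k\big(\g(\x_{k+1})-\g(\x_k)\big).
\end{equation}
The iterates are unchanged, but a step now takes $(\x_k,\ub_k)$ to
$(\x_{k+1},\ub_{k+1})$ without memory. We therefore measure distances from this
pair.

Fix $t_0>0$, and let $t_k=t_0\sigma_k/\sigma_0$, $T_K=\sum_{k<K}t_k$ and
$(\bar\x_K,\bar\y_K)=T_K^{-1}\sum_{k<K}t_k(\x_{k+1},\y_{k+1})$. Inexactness
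enters through the function
\[
\omega(e,r):=\inf_{0<s\le1}\Big(\frac es+sr\Big)=
\begin{cases}2\sqrt{er},&0\le e\le r,\\ e+r,&0\le r\le e.\end{cases}
\]
The main result follows. All proofs are in the appendix.

\begin{thm}\label{thm:main}
Let $f$ be $\mu$-strongly convex, let $\g$ be $L_g$-Lipschitz, and let
$L_g^2\sigma_0\tau_0\le1$. For all $K\ge1$, $\x\in\X$ and $\y\in\R^m_+$,
\begin{multline}\label{eq:main}
T_K\big[\Lag(\bar\x_K,\y)-\Lag(\x,\bar\y_K)\big]
+t_{K-1}(\tau_{K-1}^{-1}+\mu)\D(\x,\x_K)\\
\le\frac{t_0}{\tau_0}\D(\x,\x_0)+\frac{t_0}{2\sigma_0}\|\y-\y_0\|^2
+\sum_{k=0}^{K-1}t_k\eta_k,
\end{multline}
where $\eta_k=\omega(e_k,r_k)$ and $r_k=(\tau_k^{-1}+\mu)\D(\x,\x_{k+1})$.
\end{thm}

For the rates we assume, as Lin and Deng do, that $\X$ is compact and that
\eqref{eq:prob} has a solution $\x^*$ with a multiplier $\y^*\ge0$. The latter
means that $\Lag(\cdot,\y^*)\ge f(\x^*)$ on $\X$. Take $t_0=1$, let
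$D_X^2=\max_{\X\times\X}2\D$, and define
\[
E=\sum_{k\ge0}t_k\Big(D_X\sqrt{2(\tau_k^{-1}+\mu)e_k}+e_k\Big),\qquad
B(R)=\frac{\D(\x^*,\x_0)}{\tau_0}+\frac{(R+\|\y_0\|)^2}{2\sigma_0}+E.
\]

\begin{cor}\label{cor:rate}
Under these assumptions and those of Theorem~\ref{thm:main},
\[
f(\bar\x_K)-f(\x^*)\le\frac{B(0)}{T_K},\qquad
\|[\g(\bar\x_K)]_+\|\le\frac{B(1+\|\y^*\|)}{T_K}.
\]
Suppose $e_k=\Oc(k^{-p})$. Both bounds are $\Oc(1/K)$ if $\mu=0$ and $p>2$, and
both are $\Oc(1/K^2)$ if $\mu>0$ and $p>5$.
\end{cor}

This covers the schedules of \citet{LD}, which have $p=4$ and $p=7$.

\begin{rem}\label{rem:one}
Theorem~\ref{thm:main} contains Theorem~1 of \citet{LD} once three slips there
are corrected. Their statement is false if any one of the slips is kept.

(a) Their condition $L_g\sigma_k/\delta\le\tau_k^{-1}$ must have $L_g^2$ in
place of $L_g$. No change is needed if $L_g\le1$, as in their boosting
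application.

(b) The term $\D(\x,\x_K)$ belongs outside the bracket multiplied by $T_K$,
where their proof puts it.

(c) Their error term is $2\sqrt{e_kr_k}$. Their one-step lemma gives
$2\sqrt{e_kr_k}+e_k$, and the last summand is later dropped. Our $\eta_k$ equals
the printed term when $e_k\le r_k$, never exceeds the term in their lemma, and
is attained in Example~(c) of Appendix~\ref{app:ex}.

As for the other hypotheses, $t_{k+1}\theta_{k+1}=t_k$ forces our weights, and
$\theta_k\delta\sigma_k\le\sigma_{k-1}$ says that $\delta\le1$. Together with
(a), the latter gives $L_g^2\sigma_0\tau_0\le1$. We do not use the remaining
three conditions.
\end{rem}

\section{The Constrained Bregman Proximal Regularized Method}\label{sec:cbpr}
Fairness constraints lead to the nonconvex problem
\[
\min_{\x\in\X}f(\x)\ \ \text{s.t.}\ \
\bar\phi(\x):=\max_{1\le i\le m}\phi_i(\x)\le0,\qquad \phi_i=g_i-h_i,
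\]
where constants are absorbed in $g_i$ and $\X$ is compact. We take $f,g_i,h_i$
convex and finite on an open convex set containing $\X$, so that subgradients
exist. Each $h_i$ is differentiable, and for some $\rho>0$,
\[
|h_i(\x')-h_i(\x)-\langle\nabla h_i(\x),\x'-\x\rangle|\le\rho\,\D(\x',\x)
\qquad(\x,\x'\in\X).
\]
Let $0<s_{\min}\le s_{\max}$ be the extreme eigenvalues of $\W^\top\W$. Fix
$L>\max\{\rho,1/s_{\max}\}$ and $\vep>0$, and put
\[
\kappa=L-\rho,\qquad \beta=\frac{s_{\min}\vep^2}{4L^2s_{\max}^2}.
\]
CBPR starts from a feasible $\x^0$. Its subproblem at step $t$ is
\begin{equation}\label{eq:sub}
v_t=\min\{\phi^0_t(\x):\x\in\X,\ \bar\phi_t(\x)\le0\},\qquad
\phi^0_t=f+L\D(\cdot,\x^t),\quad \bar\phi_t=\bar\phi+L\D(\cdot,\x^t).
\end{equation}
It accepts any $\x^{t+1}\in\X$ with $\phi^0_t(\x^{t+1})\le v_t+\kappa\beta$ and
$\bar\phi_t(\x^{t+1})\le\kappa\beta$. These are the tolerances $\vep_3=\vep_4$
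of \citet{LD}.

\begin{defn}[Approximate Fritz John point]
A feasible $\p$ is an $\vep$-FJ point if there are weights $y_0,\dots,y_m\ge0$
of sum $1$, $d_0\in\partial f(\p)$ and
$d_i\in\partial g_i(\p)-\nabla h_i(\p)$ such that
\[
\operatorname{dist}\Big(\sum_{i=0}^my_id_i,-\mathcal N_\X(\p)\Big)\le\vep,
\qquad |y_i\phi_i(\p)|\le\vep^2\quad(1\le i\le m),
\]
where $\mathcal N_\X$ is the normal cone. A point within distance $\vep$ of an
$\vep$-FJ point is an $(\vep,\vep)$-FJ point.
\end{defn}

The complementarity condition is that of \citet{JG}. Lin and Deng use it in
their proof, although their definition prints $d_i$ in place of $\phi_i(\p)$.

\begin{thm}\label{thm:fj}
Let $\Delta=f(\x^0)-\min_\X f$. CBPR reaches an $(\vep,\vep)$-FJ point $\x^N$
with
\[
N\le\max\Big\{0,\ \frac{\Delta}{L\beta}-1\Big\}=\Oc(\vep^{-2}).
\]
ABPP can produce $\x^1,\dots,\x^N$ in a total of $\Oc(\vep^{-3})$ iterations as
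$\vep\to0$.
\end{thm}

\begin{rem}\label{rem:two}
Theorem~2 of \citet{LD} has $3\kappa\beta$ in place of $L\beta$. Our constant is
at least as good when $L\le3\rho/2$, and it is always less than three times
theirs. The printed constant is false in general, by Example~(d). Their
argument, adapted from \citet{JG}, shows that the iterates stay feasible and
that $f$ decreases. We follow $v_t$ instead, in the spirit of the Moreau
envelope analysis of \citet{DD}, and neither use nor assert feasibility of the
iterates. The idea of passing strict feasibility from one subproblem to the
next appears in \citet{BDL}.
\end{rem}

\section{Conclusion}
With a shifted multiplier, the ABPP bound is the sum of one primal and one dual
inequality. Acceleration only changes the weight of the primal distance, and
inexactness only adds $\omega$. The shift relies on the Euclidean geometry of
the multiplier. It would be interesting to find an equally short argument for
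other dual distances.

\appendix

\section{An Auxiliary Lemma}
The textbook proof of quadratic growth moves along a segment and lets the step
tend to zero. For an approximate minimizer, we optimize the step instead.

\begin{lem}\label{lem:seg}
Let $\psi$ be $\alpha$-strongly convex, and let $\p\in\X$ satisfy
$\psi(\p)\le\inf_\X\psi+e$. For $\x\in\X$ and $r=\alpha\D(\x,\p)$, we have
$\psi(\p)-\psi(\x)+r\le\omega(e,r)$.
\end{lem}
\begin{proof}
For $0<s\le1$, Definition~\ref{def:sc} gives
\[
\psi(\p)-e\le\psi(s\x+(1-s)\p)\le s\psi(\x)+(1-s)\psi(\p)-s(1-s)r.
\]
This rearranges to $\psi(\p)-\psi(\x)+r\le e/s+sr$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
The step rule gives $\sigma_k(\tau_k^{-1}+\mu)=\gamma_{k+1}$. It also keeps
$\sigma_k\tau_k=\gamma_k\tau_k^2$ constant, so $L_g^2\sigma_k^2\le\gamma_k$.

Since $\y_{k+1}\ge0$, the function $\psi_k$ is $(\tau_k^{-1}+\mu)$-strongly
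convex. Lemma~\ref{lem:seg}, multiplied by $\sigma_k$, reads
\begin{multline}\label{eq:P}
\sigma_k\big[\Lag(\x_{k+1},\y_{k+1})-\Lag(\x,\y_{k+1})\big]\\
\le\gamma_k\D(\x,\x_k)-\gamma_{k+1}\D(\x,\x_{k+1})
-\gamma_k\D(\x_{k+1},\x_k)+\sigma_k\eta_k.
\end{multline}

The projection in \eqref{eq:shift} satisfies
$\langle\y-\y_{k+1},\,\ub_k+\sigma_k\g(\x_k)-\y_{k+1}\rangle\le0$, and the
second vector equals $\ub_k+\sigma_k\g(\x_{k+1})-\ub_{k+1}$. Hence
\begin{align}
&\sigma_k\big[\Lag(\x_{k+1},\y)-\Lag(\x_{k+1},\y_{k+1})\big]
\le\langle\y-\y_{k+1},\ub_{k+1}-\ub_k\rangle\notag\\
&\qquad=\tfrac12\|\y-\ub_k\|^2-\tfrac12\|\y-\ub_{k+1}\|^2
+\tfrac12\|\ub_{k+1}-\y_{k+1}\|^2-\tfrac12\|\ub_k-\y_{k+1}\|^2\notag\\
&\qquad\le\tfrac12\|\y-\ub_k\|^2-\tfrac12\|\y-\ub_{k+1}\|^2
+\gamma_k\D(\x_{k+1},\x_k).\label{eq:Q}
\end{align}
The last step uses $\ub_{k+1}-\y_{k+1}=\sigma_k(\g(\x_{k+1})-\g(\x_k))$ and
$L_g^2\sigma_k^2\le\gamma_k$.

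Put $V_k=\gamma_k\D(\x,\x_k)+\frac12\|\y-\ub_k\|^2$. The sum of \eqref{eq:P}
and \eqref{eq:Q} is
\[
\sigma_k\big[\Lag(\x_{k+1},\y)-\Lag(\x,\y_{k+1})\big]
\le V_k-V_{k+1}+\sigma_k\eta_k.
\]
Sum over $k<K$ and multiply by $t_0/\sigma_0$. By Jensen's inequality, the left
side is at least $T_K[\Lag(\bar\x_K,\y)-\Lag(\x,\bar\y_K)]$. Since $\ub_0=\y_0$
and $V_K\ge\sigma_{K-1}(\tau_{K-1}^{-1}+\mu)\D(\x,\x_K)$, we obtain
\eqref{eq:main}.
\end{proof}

\section{Proof of Corollary~\ref{cor:rate}}
\begin{proof}
Take $\x=\x^*$ in \eqref{eq:main}. We have $\Lag(\x^*,\bar\y_K)\le f(\x^*)$ and
$\omega(e,r)\le2\sqrt{er}+e$, so
\[
f(\bar\x_K)-f(\x^*)+\langle\y,\g(\bar\x_K)\rangle\le B(\|\y\|)/T_K
\qquad(\y\ge0).
\]
The choice $\y=0$ gives the first bound. If $\mathbf w=[\g(\bar\x_K)]_+\ne0$,
choose $\y=(1+\|\y^*\|)\mathbf w/\|\mathbf w\|$. The second bound then follows
from $f(\bar\x_K)-f(\x^*)\ge-\|\y^*\|\|\mathbf w\|$.

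If $\mu=0$, then $t_k=1$, $\tau_k=\tau_0$ and $T_K=K$, and $E<\infty$ for $p>2$.
Suppose that $c=\mu\tau_0>0$. Since $\sigma_k\tau_k$ is constant,
$\tau_k=\tau_0/t_k$ and $\gamma_k=\gamma_0t_k^2$. The step rule becomes
$t_{k+1}^2=t_k^2+ct_k$. Thus $t_k\ge1$ and
\[
t_{k+1}-t_k=\frac{c}{1+\sqrt{1+c/t_k}}
\in\Big[\frac{c}{1+\sqrt{1+c}},\ \frac c2\Big].
\]
So $t_k=\Theta(k)$ and $T_K=\Theta(K^2)$. The terms of $E$ are
$\Oc(k^{(3-p)/2}+k^{1-p})$, which is summable for $p>5$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fj}}
The function $\rho\D(\cdot,\x^t)-h_i$ lies above its tangents on $\X$, so it is
convex there. Hence $\phi^0_t$ and $\bar\phi_t$ are both $\kappa$-strongly
convex. When \eqref{eq:sub} is feasible, let $\p_t$ be its solution. We use two
classical facts.

\emph{Fritz John conditions} \citep[Theorem~6.1.1]{Cl}. Let $F_0,\dots,F_m$ be
locally Lipschitz, and let $\p$ minimize $F_0$ on $\X$ subject to $F_i\le0$ for
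$i\ge1$. There are weights $y_i\ge0$ of sum $1$ with $y_iF_i(\p)=0$ for $i\ge1$
and $0\in\sum_{i=0}^my_i\partial F_i(\p)+\mathcal N_\X(\p)$, where $\partial$ is
Clarke's subdifferential.

\emph{Slater's theorem} \citep[Theorem~28.2]{Ro}. If $\bar\phi_t<0$ somewhere
on $\X$, then \eqref{eq:sub} has a multiplier, that is, a number
$\lambda_t\ge0$ with $\phi^0_t+\lambda_t\bar\phi_t\ge v_t$ on $\X$.

The next criterion is the relative form, used by Lin and Deng, of Lemma~2.5 of
\citet{JG}. We include its proof.

\begin{lem}\label{lem:fj}
If $\D(\p_t,\x^t)\le2\beta$, then $\x^t$ is an $(\vep,\vep)$-FJ point.
\end{lem}
\begin{proof}
We have $\|\p_t-\x^t\|\le\vep/(Ls_{\max})\le\vep$ and $\bar\phi(\p_t)\le0$.
Apply the Fritz John conditions at $\p_t$ with $F_0=\phi^0_t$ and
$F_i=\phi_i+L\D(\cdot,\x^t)$. Deleting the quadratic terms leaves a residual of
norm $\|L\W^\top\W(\p_t-\x^t)\|\le\vep$. Moreover,
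$|y_i\phi_i(\p_t)|=y_iL\D(\p_t,\x^t)\le2L\beta\le\vep^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fj}]
By Lemma~\ref{lem:fj} we may assume $\D(\p_0,\x^0)>2\beta$. At the midpoint of
$\x^0$ and $\p_0$, strong convexity gives $\bar\phi_0\le-\kappa\beta/2$ and
$\phi^0_0\le(f(\x^0)+v_0)/2$. So $\lambda_0$ exists, and its defining inequality
at this midpoint gives $\lambda_0\kappa\beta\le f(\x^0)-v_0\le\Delta$.

Suppose that subproblem $t$ is feasible, has a multiplier $\lambda_t$, and
satisfies $\D(\p_t,\x^t)>2\beta$. The function $\phi^0_t+\lambda_t\bar\phi_t$
is $(1+\lambda_t)\kappa$-strongly convex and attains its minimum $v_t$ at
$\p_t$. Its value at $\x^{t+1}$ is at most $v_t+(1+\lambda_t)\kappa\beta$.
Lemma~\ref{lem:seg} with $e=0$ gives $\D(\p_t,\x^{t+1})\le\beta$. Moving the
center from $\x^t$ to $\x^{t+1}$ therefore lowers both functions at $\p_t$ by
at least $L\beta$:
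\[
\phi^0_{t+1}(\p_t)\le v_t-L\beta,\qquad \bar\phi_{t+1}(\p_t)\le-L\beta.
\]
Thus $\p_t$ is strictly feasible for subproblem $t+1$. That subproblem has a
multiplier, and its defining inequality at $\p_t$ gives
\begin{equation}\label{eq:dec}
v_{t+1}\le v_t-(1+\lambda_{t+1})L\beta.
\end{equation}
Since $v_t\ge\min_\X f$, there is a first $N\ge1$ with
$\D(\p_N,\x^N)\le2\beta$, and Lemma~\ref{lem:fj} applies to $\x^N$. We have
$v_0\le f(\x^0)$ and $v_{N-1}\ge\min_\X f+2L\beta$. Summing \eqref{eq:dec} over
$0\le t\le N-2$ yields
\[
N-1\le\sum_{t=1}^{N-1}(1+\lambda_t)\le\frac{\Delta}{L\beta}-2.
\]
This is the bound on $N$. With the bound on $\lambda_0$, it also gives
$\sum_{t<N}(1+\lambda_t)=\Oc(1/\beta)$.

It remains to count the inner iterations. As $\X$ is compact and $s_{\min}>0$,
the functions $\bar\phi_t$ share a Lipschitz constant $L_g$. Run ABPP on
\eqref{eq:sub} from $(\x^t,0)$ with $\mu=L$, $e_k=(k+1)^{-7}$, and fixed
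initial steps satisfying $L_g^2\sigma_0\tau_0\le1$. Return $\bar\x_K$ at the
first $K$ with
\[
\frac{D_X^2/(2\tau_0)+E}{T_K}\le\kappa\beta
\quad\text{and}\quad \bar\phi_t(\bar\x_K)\le\kappa\beta.
\]
This test does not require knowing $\lambda_t$. By Corollary~\ref{cor:rate},
the returned point is acceptable and $K=\Oc((1+\lambda_t)/\sqrt\beta)$,
uniformly in $t$. The total is $\Oc(\beta^{-3/2})=\Oc(\vep^{-3})$.
\end{proof}

\section{Necessity of the Corrections}\label{app:ex}
All examples have $d=m=1$ and $\W=1$. In (a)--(c) we take $\X=\R$, $\mu=0$ and
$t_k=\theta_k=\delta=1$. These three satisfy every printed hypothesis of
Theorem~1 of \citet{LD}, and each isolates the corresponding item of
Remark~\ref{rem:one}.

\paragraph{(a) The step condition.}
Let $f=0$, $g(x)=4x$, $\sigma_0=\tau_0=\frac12$ and $(x_0,y_0)=(0,1)$, so that
$L_g\sigma_0\tau_0=1$. An exact step gives $(x_1,y_1)=(-2,1)$. For $K=1$ and
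$(x,y)=(-2,0)$, the bound would read $8\le5$.

\paragraph{(b) The bracket.}
Let $f=g=0$ and $L_g=\sigma_0=\tau_0=1$, with exact steps from $(0,0)$. The
iterates do not move. At $(x,y)=(1,0)$, the printed bracket gives $K/2\le1/2$,
which fails for $K\ge2$.

\paragraph{(c) The error term.}
Let $f(x)=M|x|$, $g=0$, $L_g=\sigma_0=\tau_0=1$, $y_0=0$ and $x_1=x_0=b>0$. The
subproblem error is $e_0=M^2/2$ if $0\le M\le b$, and $e_0=Mb-b^2/2$ if
$M\ge b$. For $K=1$ and $(x,y)=(0,0)$, we have $r_0=b^2/2$, and the bound
reduces to $Mb\le\eta_0$. In both cases $Mb=\omega(e_0,r_0)$, so $\omega$
cannot be lowered at any $e\ge0$ and $r>0$. For $M=5$ and $b=1$, the printed
error term would give $5\le3$.

\paragraph{(d) The constant for CBPR.}
Let $\X=[0,100]$, $f(x)=7x/6$, $g_1=x^2/2-10$ and $h_1=x^2/2$. Take $\rho=1$,
$L=9$, $\vep=1$ and $x^0=100$. Then $\kappa\beta=2/81$, and the printed bound is
$1574$ steps. While $x^t\ge7/54$, we have $p_t=x^t-7/54$. The point
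$x^{t+1}=x^t-1/18$ is acceptable, since its subproblem error is
$\frac92(\frac2{27})^2=\frac2{81}$. It is the output of one exact ABPP step from
$(x^t,0)$ with $\tau_0=1/12$. Complementarity forces the weight on $\phi_1=-10$
to be at most $1/10$, so the weighted gradient is at least $21/20$. Hence $0$ is
the only $1$-FJ point. But $x^t>12$ for every $t\le1574$.

\end{document}
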